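# Tight Convergence Bounds for Gap Guided Sharpness-Aware Minimization using Increasing Batch Size and Decaying Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap guided sharpness-aware minimization (GSAM) adds an orthogonal ascent step with coefficient $\alpha$ to SAM with radius $\rho$. Harada and Iiduka showed that GSAM reaches precision $\epsilon$ with either an increasing batch size or a decaying learning rate, provided that the gradients are bounded and $\rho=O(\epsilon^4)$. We determine which precisions are attainable on $L$-smooth nonconvex losses, without bounded gradients, and find that the two schedulers are not equivalent. With an increasing batch size, every $\epsilon>4L\rho$ is attainable, however large $|\alpha|$ is. For $\alpha\le1/2$, the threshold is exactly $L\rho$. With a constant batch size $b$ and gradient variance $\sigma^2$, the worst-case precision of the best iterate is, up to universal constants,

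$$L\rho+\min\left\{|\alpha|L\rho,\ \Big(\frac{|\alpha|L\rho\,\sigma^2}{b}\Big)^{1/3}+\Big(\frac{|\alpha|\sigma\min\{L\rho,\sigma\}}{b}\Big)^{1/2}\right\}.$$

Cosine-annealing and linear learning rates attain this level, and no learning rate schedule improves on it.

## 1 Introduction

A deep neural network is usually trained by minimizing an empirical loss $f_S=\frac1n\sum_{i\in[n]}f_i$. Sharpness-aware minimization (SAM) (Foret et al., 2021) instead targets the largest loss in a ball of radius $\rho$ around the parameter, in order to favor flat minima. Gap guided SAM (GSAM) (Zhuang et al., 2022) adds an ascent step, weighted by $\alpha$, that is meant to reduce the *surrogate gap* between the perturbed and unperturbed losses.

Sampling noise can be reduced during training by increasing the batch size or by decaying the learning rate (Smith et al., 2018; Loshchilov and Hutter, 2017). Harada and Iiduka (2024) proved an $\epsilon$-approximation theorem for GSAM under each scheduler. Both theorems require $\rho=O(\epsilon^4)$ and $(1+|\alpha|)\rho=O(\epsilon^2)$. They also require bounded gradients and two trajectory-dependent constants that control gradient normalization. This leaves open how large $\rho$ and $\alpha$ may be, and whether one scheduler is better than the other.

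**Contribution:** We give upper and lower bounds for the same algorithm and schedulers (Table 1).

- **Increasing batch size.** In the criterion of Harada and Iiduka, $\rho<\epsilon/(4L)$ suffices for **every** $\alpha\in\mathbb R$. For $\alpha\le1/2$, the condition $\rho<\epsilon/L$ is necessary and sufficient. For fixed $\alpha$ and $\rho=O(\epsilon)$, the number of steps falls from $O(\epsilon^{-4})$ to $O(\epsilon^{-2})$ (Theorems 3 and 5).
- **Constant batch size.** In the same criterion, $(2+|\alpha|)L\rho<\epsilon$ suffices for every batch size. Neither the linear growth in $|\alpha|$ nor the constant $2$ can be improved. For the best iterate, we determine the attainable precision in all of $(L,\rho,\alpha,\sigma,b)$ up to universal constants (Theorems 4 and 6).

An increasing batch size can therefore be more accurate than every learning rate schedule at a constant batch size, by a factor of order $|\alpha|$.

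**Table 1.** Guarantees for smooth nonconvex losses. The criteria $\mathcal A_T,\mathcal B_T$ are defined in (2), and $\mathcal E$ in (3).

| Algorithm | Scheduler | Bounded gradients | Guarantee |
|---|---|---|---|
| GSAM (Zhuang et al., 2022) | $\eta_t,\rho_t\propto t^{-1/2}$ | Assumed | $\mathcal A_T=O(\sqrt{\log T}/T^{1/4})$ |
| GSAM (Harada and Iiduka, 2024) | Increasing $b_t$ | Assumed | $\mathcal A_T\le\epsilon$ for $\rho=O(\epsilon^4)$ |
| GSAM (Harada and Iiduka, 2024) | Decaying $\eta_t$ | Assumed | $\mathcal A_T\le\epsilon$ for $\rho=O(\epsilon^4)$, $b=\Omega(\epsilon^{-4})$ |
| SAM (Si and Yun, 2023) | Constant $b$ | Assumed | Gradient norm $O(L\rho)$ |
| SAM (Adly and Le, 2026) | Full batch | No | Gradient norm $L\rho$, tight |
| GSAM **[this paper]** | Increasing $b_t$ | No | $\mathcal A_T\le\epsilon$ for $4L\rho<\epsilon$ and all $\alpha$, tight order |
| GSAM **[this paper]** | Decaying $\eta_t$, any $b$ | No | $\mathcal A_T\le\epsilon$ for $(2+\lvert\alpha\rvert)L\rho<\epsilon$; $\mathcal B_T$ reaches $\Theta(\mathcal E(1/b))$ |

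The main difficulty is that the ascent step is designed to increase $f_S$. Its effect on the perturbed loss also has no definite sign, because the perturbation direction rotates. We show that the sum of the perturbed loss and the surrogate gap decreases whenever the gradient exceeds a constant multiple of $L\rho$, where the constant does not depend on $\alpha\ge0$.

**Related work:** For $\alpha=0$, Si and Yun (2023) proved that a fixed radius leaves an error of order $L\rho$, and gave one-dimensional examples of the bias of mini-batch SAM. Adly and Le (2026) showed that the full-batch level is exactly $L\rho$ and is attained by a quadratic. Khanh et al. (2024) analyzed SAM as an inexact gradient method. Oikonomou and Loizou (2025) treated stochastic SAM without bounded gradients, under a weaker noise condition than ours. None of these analyses includes the ascent step.

Our Theorems 3(i), 4(i), and 5(i) adapt those arguments and the standard analysis of biased SGD (Ajalloeian and Stich, 2020). The main new results are Theorems 3(ii)–(iii), 4(ii), 5(ii), and 6. Weighted sums of the loss and the gap were discussed as training objectives by Zhuang et al. (2022) and Yue et al. (2023). Here such a sum serves only as a Lyapunov function. One of our lower bounds borrows the device of placing noise in fresh coordinates from Drori and Shamir (2020).

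## 2 SAM problem and GSAM

### 2.1 SAM problem and its approximation problem

Fix $\rho>0$, and let $\|\cdot\|$ be the Euclidean norm. Linearizing the inner problem of $\min_x\max_{\|w\|\le\rho}f_S(x+w)$ gives the objective $\hat f^{\rm SAM}_{S,\rho}=f_S+\rho\|\nabla f_S\|$. Put $\hat\epsilon(w)=\rho w/\|w\|$ for $w\ne0$, and put $\hat\epsilon(0)=u$ for a fixed $u$ with $\|u\|\le\rho$. As in Foret et al. (2021) and Harada and Iiduka (2024), the SAM gradient is defined by

$$\nabla\hat f^{\rm SAM}_{S,\rho}(x):=\nabla f_S\big(x+\hat\epsilon(\nabla f_S(x))\big).$$

### 2.2 Mini-batch GSAM algorithm

The following assumption is in force throughout, with $n\ge2$.

**Assumption 2.1.**

- (A1) Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^\star:=\inf f_S>-\infty$.
- (A2) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_S(x)\|^2\le\sigma^2$ for all $x$.
- (A3) The batches $S_t$ are independent, and $S_t$ is a uniformly random subset of $[n]$ of size $b_t$. The sequences $(b_t)$ and $(\eta_t)$ are deterministic.

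Let $\ell\in(0,L]$ be a Lipschitz constant of $\nabla f_S$. If $f_i$ is $L_i$-smooth, we may take $L=\max_iL_i$ and $\ell=\frac1n\sum_iL_i$. We abbreviate

$$f=f_S,\qquad \Delta=f(x_0)-f^\star,\qquad r=L\rho,\qquad m=\min\{r,\sigma\},\qquad a=|\alpha|.$$

Let $\Pi_w$ be the orthogonal projector onto $w^\perp$, with $\Pi_0=I$. For a batch $B$, put $f_B=\frac1{|B|}\sum_{i\in B}f_i$, and define at a point $x$

$$g_B=\nabla f_B(x),\qquad y_B=x+\hat\epsilon(g_B),\qquad p_B=\nabla f_B(y_B),$$
$$e_B=g_B-p_B,\qquad q_B=\Pi_{p_B}g_B,\qquad v_B=p_B-\alpha q_B .$$

**Algorithm 1 (Mini-batch GSAM).** Given $x_0$ and $\alpha\in\mathbb R$, for $t=0,1,\dots$, draw $S_t$ and set $x_{t+1}=x_t-\eta_tv_{S_t}(x_t)$.

Symbols without a subscript refer to the full batch. Thus $p=\nabla\hat f^{\rm SAM}_{S,\rho}$, and we write $G=\|g\|$ and $P=\|p\|$. The definitions give

$$q_B=\Pi_{p_B}e_B,\qquad \|q_B\|\le\|e_B\|\le r,\qquad \langle p_B,q_B\rangle=0,\qquad \langle e_B,q_B\rangle=\|q_B\|^2.\tag{1}$$

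We use two criteria,

$$\mathcal A_T=\min_{0\le t<T}\mathbb E\big\|\nabla\hat f^{\rm SAM}_{S,\rho}(x_t)\big\|,\qquad \mathcal B_T=\mathbb E\min_{0\le t<T}\big\|\nabla\hat f^{\rm SAM}_{S,\rho}(x_t)\big\|.\tag{2}$$

The first is that of Harada and Iiduka. The second measures the best iterate of a run. Since $\mathcal B_T\le\mathcal A_T$, a lower bound on $\mathcal B_T$ applies to both.

### 2.3 Search direction noise and the surrogate gap

The direction $q_B$ is a nonlinear function of the batch, so sampling biases it. By (1), the full batch satisfies $\langle e\pm p,q\rangle=\|q\|^2$. Although the gradient noise has size $b^{-1/2}$, this identity survives sampling up to a constant factor and an error of order $1/b$. Both theorems of this subsection are proved in Appendix A.

**Theorem 1 (Noise in the ascent step).** *Fix $x$ with $G\ge2r$, and let $B$ be a uniform batch of size $b$. Put*

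$$\nu=\frac{n-b}{b(n-1)}\le\frac1b,\qquad Q^2=\mathbb E\|q_B\|^2,\qquad N=\nu\sigma\Big(m+\frac{r\sigma}{G}\Big).$$

*Then, for both signs,*

$$\big|\langle e\pm p,\mathbb Eq_B\rangle-Q^2\big|\le\tfrac12Q^2+60N,\qquad \|q\|^2\le2Q^2+84N.$$

The vector $p+e$ is the gradient of $f$. The vector $p-e$ is an approximate gradient of the perturbed loss plus the surrogate gap,

$$\Psi(x):=f(y(x))+\big\{f(y(x))-f(x)\big\}.$$

This function can be discontinuous, but it satisfies the following inequality.

**Theorem 2 (Descent inequality for $\Psi$).** *If $G\ge3r$ at $x$, then for all $w\in\mathbb R^d$,*

$$\Psi(x+w)\le\Psi(x)+\langle p-e,w\rangle+\frac{2rP}{G^2}\|q\|\|w\|+4L\|w\|^2,$$

*and $\Psi(x)-\inf\Psi\le3(f(x)-f^\star)$. The same holds with $(\ell,\ell\rho)$ in place of $(L,r)$.*

The factor $\|q\|$ in the error term is what removes the dependence on $\alpha$. For $\alpha>0$, the ascent step $w=\eta\alpha q$ gains $\eta\alpha\|q\|^2$ in the linear term. The error term takes back only the fraction $2rP/G^2$ of this gain.

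### 2.4 Convergence analysis of GSAM

#### 2.4.1 Increasing batch size and constant learning rate

The scheduler of Harada and Iiduka increases the batch size until it equals $n$. We use only this last property. The proof is in Appendix B.2.

**Theorem 3 ($\epsilon$-approximation with an increasing batch size).** *Let $b_t=n$ for all $t\ge t_0$, let $\eta_t=\eta\in(0,\frac1{2L}]$, and let $T>t_0$. Put*

$$\Delta_0=\Delta+t_0\big\{\tfrac\eta2(1+a)^2r^2+L\eta^2\sigma^2\big\}.$$

*(i) For every $\alpha$,*

$$\mathcal A_T^2\le\frac1{1-\ell\eta}\left\{\big(\max\{1,2\alpha\}+\alpha^2\ell\eta\big)\ell^2\rho^2+\frac{2\Delta_0}{\eta(T-t_0)}\right\}.$$

*(ii) Suppose that $\epsilon>4\ell\rho$ and $\alpha$ is arbitrary, or that $\epsilon>\ell\rho$ and $\alpha\le1/2$. Then there is $\eta_0>0$ such that, for each $\eta\le\eta_0$, we have $\mathcal A_T\le\epsilon$ for all sufficiently large $T$.*

*(iii) For every $\alpha$, if $\eta\le\frac1{36L(1+a)}$, then*

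$$\mathcal B_T\le4\ell\rho+3\sqrt{\frac{\Delta_0}{\eta(T-t_0)}}.$$

For fixed $\alpha$ and $t_0$, take $\eta=1/(4L(1+\alpha^2))$ in (i). Then $\mathcal A_T\le\epsilon$ after $t_0+O(\epsilon^{-2})$ steps whenever $\sqrt{\max\{1,2\alpha\}}\,\ell\rho\le\epsilon/2$. This learning rate does not depend on $\epsilon$.

#### 2.4.2 Constant batch size and decaying learning rate

Let $0\le\underline\eta\le\overline\eta$ with $\overline\eta>0$. The cosine-annealing scheduler, with $E$ epochs of $K$ steps and $T=KE$, and the linear scheduler are

$$\eta_t=\underline\eta+\frac{\overline\eta-\underline\eta}2\Big(1+\cos\frac{\lfloor t/K\rfloor\pi}{E}\Big),\qquad \eta_t=\overline\eta-(\overline\eta-\underline\eta)\frac tT .$$

For $\nu\ge0$, define

$$\mathcal E(\nu)=r+\min\big\{ar,\ (ar\sigma^2\nu)^{1/3}+(a\sigma m\nu)^{1/2}\big\}.\tag{3}$$

**Theorem 4 ($\epsilon$-approximation with a decaying learning rate).** *Let $b_t=b$, use either scheduler, and put $R^2=\frac{2\Delta}{\overline\eta T}+\frac{L\overline\eta\sigma^2}b$.*

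*(i) If $\overline\eta\le\frac1{2L}$, then $\mathcal A_T\le(2+a)L\rho+\sqrt2R$.*

*(ii) If $\overline\eta\le\frac1{36L(1+a)}$, then $\mathcal B_T\le21\,\mathcal E(1/b)+4R$.*

The proof is in Appendix B.3. Taking $\overline\eta\propto T^{-1/2}$ gives $R=O(T^{-1/4})$ for every $b\ge1$.

The level $\mathcal E(1/b)$ equals $(1+a)r$ when $\sigma^2/b\ge a^2r^2$. It is $O(r)$ exactly when $a=O(1)$ or $b=\Omega(a\sigma^2/r^2)$. For large $|\alpha|$, the batch size at which GSAM recovers the accuracy of SAM is therefore of order $|\alpha|\sigma^2/(L\rho)^2$.

## 3 Lower bounds

An *instance* consists of twice continuously differentiable losses satisfying (A1) and (A2), together with an initial point. Below, $L,\rho>0$ are arbitrary, and $c,C>0$ are universal constants. The proofs are in Appendix C.

**Theorem 5 (Increasing batch size).** *Let $\eta_t=\eta>0$, and let the batch sizes be arbitrary.*

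*(i) For every $\alpha$, there is an instance with $\sigma=0$ and $\ell=L$ on which $\mathcal B_T>L\rho$ for all $T$.*

*(ii) If $\alpha\ge2$ and $\eta\ge C/(\alpha L)$, there is an instance with $\sigma=0$ on which $\mathcal B_T\ge c\sqrt\alpha L\rho$ for all $T$.*

By (i), the threshold in Theorem 3(ii) is exact for $\alpha\le1/2$ and within a factor of four for all $\alpha$. By (ii), the learning rate restriction in Theorem 3(iii) has the right order for large positive $\alpha$.

**Theorem 6 (Constant batch size).** *Let $b_t=b$ and $\alpha\in\mathbb R$.*

*(i) For every $\sigma\ge0$, every $T$, and every sequence $\eta_t\ge0$, there is an instance with $n>b$ and $\Delta\le2\mathcal E(1/b)^2/L$ on which*

$$\mathcal A_T\ge\mathcal B_T\ge c\,\mathcal E(1/b).$$

*(ii) For every $\delta\in(0,1)$, there are $\sigma,\eta_1>0$ and a strongly convex quadratic loss with the following property. For every sequence $\eta_t\in[0,\eta_1]$ and all but countably many $x_0\in[\rho,2\rho]$, we have $\mathcal A_T\ge(2-\delta)L\rho$ for all $T$.*

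Part (i) matches Theorem 4(ii), since its bound on $\Delta$ does not depend on $T$. It also matches Theorem 4(i) in order when $\sigma^2/b\ge a^2r^2$.

Part (ii) separates the schedulers even for small $\alpha$. Take $\alpha=0.02$, a value used by Harada and Iiduka. The limiting precision for small learning rates, in the worst case over the losses and $\sigma$, is $L\rho$ with an increasing batch size. With a constant batch size, it lies in $[2L\rho,\,2.02L\rho]$.

## 4 Conclusion

With an increasing batch size and a small learning rate, the ascent step of GSAM costs at most a constant factor in precision, whatever its weight. With a constant batch size, it creates a bias that no learning rate schedule removes. Formula (3) gives the resulting precision of the best iterate up to universal constants.

## Appendix A. Proofs of Theorems 1 and 2

We use two standard consequences of (A1):

$$|f(x+w)-f(x)-\langle g,w\rangle|\le\tfrac L2\|w\|^2,\qquad G^2\le2L(f(x)-f^\star).$$

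For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For fixed vectors $w_1,\dots,w_n$ with mean $\bar w$, the variance formula for sampling without replacement is

$$\mathbb E\Big\|\frac1b\sum_{i\in B}w_i-\bar w\Big\|^2=\frac\nu n\sum_i\|w_i-\bar w\|^2.\tag{4}$$

### A.1 Proposition

**Proposition A.1.** *Let $w\ne0$, let $w'$ be arbitrary, and put $\lambda=\|w'-w\|/\|w\|$. Then*

$$\|\hat\epsilon(w')-\hat\epsilon(w)\|\le2\rho\lambda,\qquad\|\Pi_w\hat\epsilon(w')\|\le\rho\lambda,\qquad\|\Pi_{w'}-\Pi_w\|\le\lambda.$$

*Proof.* If $w'=0$, then $\lambda=1$ and all three bounds are immediate. Let $w'\ne0$. Both $w'/\|w'\|$ and $w/\|w\|$ are within $\lambda$ of $w'/\|w\|$, which gives the first bound.

Let $\vartheta$ be the angle between the lines $\mathbb Rw$ and $\mathbb Rw'$. The other two left-hand sides equal $\rho\sin\vartheta$ and $\sin\vartheta$. Finally, $\|w\|\sin\vartheta=\operatorname{dist}(w,\mathbb Rw')\le\|w-w'\|$. ∎

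### A.2 Proof of Theorem 1

Put $s=\sigma\sqrt\nu$ and $\kappa=4m\sqrt\nu+6rs/G$. Since $G\ge2r$,

$$P\ge G/2,\qquad\kappa\le7s,\qquad s\kappa\le6N,\qquad\kappa^2\le42N.$$

Define $\zeta=g_B-g$ and $\omega=\nabla f_B(x)-\nabla f_B(y)-e$. The point $y$ does not depend on $B$. The vectors $\nabla f_i(x)-\nabla f_i(y)$ have mean $e$ and norm at most $r$. By (A2), their variance is also at most $4\sigma^2$. Hence (4) gives $\|\zeta\|_{L^2}\le s$ and $\|\omega\|_{L^2}\le2m\sqrt\nu$.

By Proposition A.1, $\|p_B-\nabla f_B(y)\|\le2r\|\zeta\|/G$. We also have

$$\mathbb E\nabla f_B(y)=p,\qquad e_B-e=\omega+\nabla f_B(y)-p_B,\qquad p_B-p=\zeta-(e_B-e).$$

It follows that

$$\|\mathbb Ep_B-p\|\le\frac{2rs}G\le\frac\kappa3,\qquad\|e_B-e\|_{L^2}\le2m\sqrt\nu+\frac{2rs}G\le\frac\kappa2,$$
$$\|p_B-p\|_{L^2}\le2s+2m\sqrt\nu\le4s.$$

Since $q_B-q=\Pi_{p_B}(e_B-e)+(\Pi_{p_B}-\Pi_p)e$, Proposition A.1 yields

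$$\|q_B-q\|_{L^2}\le2m\sqrt\nu+\frac{2rs}G+\frac{2r}G(2s+2m\sqrt\nu)\le\kappa.$$

Thus $\|q\|\le Q+\kappa$, which gives the second assertion.

For the first assertion, (1) and the Cauchy–Schwarz inequality give

$$|\langle e,\mathbb Eq_B\rangle-Q^2|=|\mathbb E\langle e-e_B,q_B\rangle|\le\tfrac12\kappa Q,$$
$$|\langle p,\mathbb Eq_B\rangle|=\big|\mathbb E\langle p-p_B,q_B-q\rangle+\langle p-\mathbb Ep_B,q\rangle\big|\le4s\kappa+\tfrac13\kappa(Q+\kappa).$$

Because $\frac56\kappa Q\le\frac12Q^2+\frac{25}{72}\kappa^2$, the sum of these bounds is at most

$$\tfrac12Q^2+4s\kappa+\tfrac{49}{72}\kappa^2\le\tfrac12Q^2+60N.\qquad∎$$

### A.3 Proof of Theorem 2

Primes denote quantities at $x+w$, so $\|g'-g\|\le L\|w\|$. Put $z=\hat\epsilon(g')-\hat\epsilon(g)$. By Proposition A.1,

$$\|y'-y\|=\|w+z\|\le(1+2r/G)\|w\|\le\tfrac53\|w\|,\qquad\|\Pi_gz\|\le r\|w\|/G.\tag{5}$$

The vector $\hat\epsilon(g)$ maximizes $\langle g,\cdot\rangle$ on the ball of radius $\rho$, so $\langle g,z\rangle\le0$. Also, $\langle p,g\rangle\ge G^2-rG\ge0$. Both $G\|\Pi_gp\|$ and $P\|q\|$ equal the area of the parallelogram spanned by $g$ and $p$. Therefore

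$$\langle p,z\rangle=\langle\Pi_gp,\Pi_gz\rangle+\frac{\langle p,g\rangle\langle g,z\rangle}{G^2}\le\frac{rP}{G^2}\|q\|\|w\|.$$

Smoothness now gives

$$f(y')-f(y)\le\langle p,w\rangle+\frac{rP}{G^2}\|q\|\|w\|+\frac{25L}{18}\|w\|^2,$$
$$f(x+w)-f(x)\ge\langle g,w\rangle-\frac L2\|w\|^2.$$

Subtract the second inequality from twice the first. Since $2p-g=p-e$, this proves the descent inequality.

At every point, $\langle g,y-x\rangle=\rho G$, so $|f(y)-f(x)-\rho G|\le L\rho^2/2$. Hence $\inf\Psi\ge f^\star-L\rho^2/2$. If $G\ge3r$, then

$$\Psi(x)-\inf\Psi\le f(x)-f^\star+2\rho G+\tfrac32L\rho^2\le f(x)-f^\star+\frac{5G^2}{6L}\le3(f(x)-f^\star).$$

Only the smoothness of $f$ was used, so $L$ may be replaced by $\ell$. ∎

## Appendix B. General convergence analysis of GSAM and its proof

For arbitrary schedules with $\eta_t\ge0$ and $\sum_{t<T}\eta_t>0$, put

$$\nu_t=\frac{n-b_t}{b_t(n-1)},\qquad\bar\nu=\frac{\sum_{t<T}\eta_t\nu_t}{\sum_{t<T}\eta_t},\qquad R_T^2=\frac{\Delta+L\sigma^2\sum_{t<T}\eta_t^2\nu_t}{\sum_{t<T}\eta_t}.$$

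**Theorem 7 (Arbitrary batch sizes and learning rates).**

*(i) If all $\eta_t\le\frac1{2L}$, then $\mathcal A_T\le(2+a)r+\sqrt2R_T$.*

*(ii) If all $\eta_t\le\frac1{36L(1+a)}$, then $\mathcal B_T\le21\,\mathcal E(\bar\nu)+4R_T$.*

Part (i) treats GSAM as biased SGD. Part (ii) uses $f$ or $\Psi$ as a Lyapunov function until the gradient first becomes small.

### B.1 Propositions

Fix $x$. Let $x^+=x-\eta v_B$ for a uniform batch $B$ of size $b$, and put $s^2=\nu\sigma^2$.

**Proposition B.1.** *If $\eta\le\frac1{2L}$ and $\beta=(1+a)r$, then*

$$\mathbb Ef(x^+)\le f(x)-\tfrac\eta2G^2+\tfrac\eta2\beta^2+L\eta^2s^2.$$

*Proof.* Let $\bar v=\mathbb Ev_B$. By (1), $\|v_B-g_B\|\le\beta$. Writing $v_B=g_B+(v_B-g_B)$ gives

$$\mathbb E\|v_B-\bar v\|^2\le2s^2+2\big(\beta^2-\|\bar v-g\|^2\big),$$

and the last bracket is nonnegative. By smoothness,

$$\mathbb Ef(x^+)-f(x)\le\tfrac\eta2\big(\|\bar v-g\|^2-G^2-\|\bar v\|^2\big)+\tfrac{L\eta^2}2\big(\|\bar v\|^2+\mathbb E\|v_B-\bar v\|^2\big).$$

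Substitute the variance bound and use $L\eta\le1/2$. ∎

**Proposition B.2.** *Let $W=f$ if $\alpha\le1$, and $W=\Psi$ if $\alpha>1$. If $G\ge20r$ and $\eta\le\frac1{36L(1+a)}$, then*

$$\mathbb EW(x^+)\le W(x)-\tfrac\eta2G^2+70\eta aN+8L\eta^2s^2.$$

*Proof.* By (1),

$$\mathbb E\|v_B\|^2=\mathbb E\|p_B\|^2+a^2Q^2\le3G^2+2s^2+a^2Q^2.$$

Hence

$$4L\eta^2\mathbb E\|v_B\|^2\le\eta\big(\tfrac13G^2+\tfrac19aQ^2\big)+8L\eta^2s^2.\tag{6}$$

This bounds the second-order term for either choice of $W$. Note also that $\|\mathbb Ep_B-g\|\le r$.

*Case $\alpha\le1$.* We have $\langle g,\mathbb Ep_B\rangle\ge0.95G^2$. Apply Theorem 1 with $e+p=g$. For $\alpha\le0$, it gives

$$\alpha\langle g,\mathbb Eq_B\rangle\le-\tfrac12aQ^2+60aN.$$

For $0<\alpha\le1$, it gives the same bound with $+\frac32$ in place of $-\frac12$, and then $aQ^2\le r^2$. In both cases,

$$\alpha\langle g,\mathbb Eq_B\rangle+\tfrac19aQ^2\le2r^2+60aN\le0.005G^2+60aN.$$

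Smoothness and (6) give the claim, because $0.95-0.005-\frac13>\frac12$.

*Case $\alpha>1$.* Apply Theorem 2 with $w=-\eta v_B$. Since $p-e=g-2e$,

$$\langle p-e,\mathbb Ep_B\rangle\ge G^2-3rG-2r^2\ge0.845G^2.$$

Theorem 1 then gives

$$\langle p-e,\mathbb Ev_B\rangle\ge0.845G^2+\tfrac12aQ^2-60aN.\tag{7}$$

The coefficient $\theta=2rP/G^2$ satisfies $\theta\le2.1r/G\le1/9$, and $\mathbb E\|v_B\|\le G+r+s+aQ$. Using $\|q\|\le r$, $2rs\le r^2+s^2$, and $rs^2/G\le N$, we get

$$\theta\|q\|(G+r+s)\le2.3r^2+1.05N\le0.01G^2+2aN.$$

The second assertion of Theorem 1 gives

$$\theta a\|q\|Q\le\tfrac a{18}(\|q\|^2+Q^2)\le\tfrac16aQ^2+5aN.$$

Combine these two bounds with (6) and (7). The coefficient of $-\eta G^2$ is $0.845-0.01-\frac13>\frac12$. The coefficient of $-\eta aQ^2$ is $\frac12-\frac16-\frac19>0$. The coefficient of $\eta aN$ is $67$. ∎

*Proof of Theorem 7.* Write $G_t=\|\nabla f(x_t)\|$.

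(i) Summing Proposition B.1 over $t<T$ gives $\min_t\mathbb EG_t^2\le\beta^2+2R_T^2$. Now use Jensen's inequality and $P\le G+r$.

(ii) Put

$$F_1=(ar\sigma^2\bar\nu)^{1/3},\qquad F_2=(a\sigma m\bar\nu)^{1/2},\qquad\gamma=20r+F_1.$$

Let $\tau=\inf\{t:G_t<\gamma\}$. The event $\{t<\tau\}$ is determined by $S_0,\dots,S_{t-1}$. On this event, Proposition B.2 applies at $x_t$ with $N\le\nu_t\sigma(m+r\sigma/\gamma)$.

If $\tau>0$, then $W(x_0)-\inf W\le3\Delta$ by Theorem 2. Summing up to $\min\{\tau,T\}$ gives

$$\frac12\mathbb E\sum_{t<\min\{\tau,T\}}\eta_tG_t^2\le3\Delta+70a\sigma\Big(m+\frac{r\sigma}\gamma\Big)\sum_{t<T}\eta_t\nu_t+8L\sigma^2\sum_{t<T}\eta_t^2\nu_t.$$

This also holds trivially if $\tau=0$. Divide by $\frac12\sum_{t<T}\eta_t$ and use $F_1^3/\gamma\le F_1^2$ to obtain

$$\mathbb E\Big[\mathbf 1_{\{\tau\ge T\}}\min_{t<T}G_t^2\Big]\le16R_T^2+140(F_1^2+F_2^2).$$

On $\{\tau<T\}$, we have $\min_{t<T}G_t<\gamma$. Therefore

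$$\mathcal B_T\le r+\gamma+4R_T+12(F_1+F_2)\le21r+13(F_1+F_2)+4R_T.$$

Taking the smaller of this bound and the bound in (i) proves (ii). ∎

### B.2 Proof of Theorem 3

Proposition B.1 gives $\mathbb Ef(x_{t_0})-f^\star\le\Delta_0$. All later steps use only $f$. In the rest of this subsection, we therefore write $r=\ell\rho$ and $x^+=x-\eta v$.

**(i)** Let $e_1=\langle e,p\rangle/P$, with $e_1=0$ if $p=0$. Then $e_1^2+\|q\|^2=\|e\|^2\le r^2$, and

$$\langle g,v\rangle=P^2+Pe_1-\alpha\|q\|^2\ge\tfrac12P^2-\tfrac12\max\{1,2\alpha\}r^2.$$

Since $\|v\|^2\le P^2+\alpha^2r^2$,

$$f(x^+)\le f(x)-\tfrac\eta2\Big\{(1-\ell\eta)P^2-\big(\max\{1,2\alpha\}+\alpha^2\ell\eta\big)r^2\Big\}.$$

Sum over $t_0\le t<T$, take expectations, and apply Jensen's inequality.

**(iii)** Let $V=\Psi$ if $\alpha\ge0$, and $V=f$ otherwise. We claim that

$$P\ge4r\quad\Longrightarrow\quad V(x^+)\le V(x)-\tfrac\eta3P^2.\tag{8}$$

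Suppose that $P\ge4r$. Then $G\ge\frac34P\ge3r$ and $2rP/G^2\le8/9$.

By (1), the quantity $\langle p-e,v\rangle$ for $\alpha\ge0$, and the quantity $\langle p+e,v\rangle$ for $\alpha<0$, are at least $P^2-rP+a\|q\|^2$. The error terms satisfy

$$\tfrac89\|q\|\|v\|\le rP+\tfrac89a\|q\|^2,\qquad4\ell\eta\|v\|^2\le\tfrac19\big(P^2+a\|q\|^2\big).$$

Apply Theorem 2 when $\alpha\ge0$, and smoothness when $\alpha<0$. The terms in $a\|q\|^2$ cancel, leaving

$$V(x^+)-V(x)\le-\eta\big(\tfrac89P^2-2rP\big)\le-\tfrac\eta3P^2.$$

This proves (8).

On each sample path, either some $t\in[t_0,T)$ has $P(x_t)<4r$, or (8) applies at all these steps. In the latter case, $V(x_{t_0})-\inf V\le3(f(x_{t_0})-f^\star)$, so

$$\min_{t_0\le t<T}P(x_t)^2\le\frac{9(f(x_{t_0})-f^\star)}{\eta(T-t_0)}.$$

Taking square roots and expectations proves (iii).

**(ii)** The case $\alpha\le1/2$ follows from (i). Let $\epsilon>4r$ and $\eta\le1/(36L(1+a))$. We find a single deterministic time at which every sample path has $P\le\epsilon$.

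Let $(\bar x_k)$ be full-batch GSAM started at $x_0$, and let $k_*$ be the first index with $P(\bar x_{k_*})<4r$. By (8) and Theorem 2, $\eta k_*\le\Delta/r^2$.

Suppose that $G(x)\ge3r$, so that $P\ge\frac23G$, and let $x'$ be arbitrary. By (5) and Proposition A.1,

$$\|p'-p\|\le\tfrac53\ell\|x'-x\|,\qquad\|q'-q\|\le\|g'-g\|+\frac GP\|p'-p\|\le4\ell\|x'-x\|.\tag{9}$$

These bounds apply at $x=\bar x_k$ for every $k<k_*$. By induction,

$$D:=\|x_{t_0+k_*}-\bar x_{k_*}\|\le\exp\big((2+4a)\ell\Delta/r^2\big)\,\|x_{t_0}-x_0\|.$$

Every batch satisfies

$$\|v_B(x)\|\le\max_i\|\nabla f_i(x_0)\|+L\|x-x_0\|+(1+a)L\rho.$$

Since $t_0$ is fixed, $\|x_{t_0}-x_0\|=O(\eta)$ uniformly over sample paths. Hence $2\ell D\le\epsilon-4r$ on every path when $\eta$ is small enough.

If $G(\bar x_{k_*})\ge3r$, then (9) gives $P(x_{t_0+k_*})\le4r+2\ell D$. Otherwise,

$$P(x_{t_0+k_*})\le G(\bar x_{k_*})+\ell D+r\le4r+\ell D.$$

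Thus $\mathcal A_T\le\epsilon$ for all $T>t_0+k_*$. ∎

### B.3 Proof of Theorem 4

Both schedulers satisfy $\eta_t\le\overline\eta$ and $\sum_{t<T}\eta_t\ge\overline\eta T/2$. For cosine annealing, this follows from $\sum_{k=0}^{E-1}\cos(k\pi/E)=1$. For the linear scheduler, it follows by summing an arithmetic progression. Hence $R_T\le R$. Since $\bar\nu\le1/b$ and $\mathcal E$ is nondecreasing, Theorem 7 gives both assertions. ∎

## Appendix C. Proofs of Theorems 5 and 6

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[\frac12,\infty)$, and $0\le\chi'\le4$. For $G>0$, define

$$\varphi_G(\xi)=\begin{cases}G\xi,&\xi\ge0,\\[2pt] \dfrac{2G^2}L\sin\dfrac{L\xi}{2G},&\xi<0.\end{cases}$$

This function is $C^2$, with $|\varphi_G''|\le L/2$ and $\varphi_G(0)-\inf\varphi_G=2G^2/L$.

### C.1 Proof of Theorem 5

**(i)** Let $f_i(x)=Lx^2/2$ on $\mathbb R$. For $x\ne0$, we have $q=0$ and $P=L|x|+r>r$. The update is

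$$x\mapsto(1-\eta L)x-\eta r\operatorname{sign}x.$$

If $\eta L\ne1$, this map is finite-to-one, so only countably many initial points ever reach $0$. Choose any other $x_0$. If $\eta L=1$, every $x_0\ne0$ leads to the cycle $\pm\rho$.

**(ii)** For $\mu>0$, $k\in[1/\rho,8/\rho]$, and $G=\mu\sqrt{\alpha-1}$, let every $f_i$ equal

$$f(\xi,z)=\varphi_G(\xi)-\frac\mu k\chi(\xi/\rho)\cos(kz),\qquad(\xi,z)\in\mathbb R^2.$$

The second term is bounded. Its Hessian has norm at most $M\mu/\rho$ for a universal constant $M$. Taking $\mu=r/(2M)$ therefore ensures (A1).

Put $z_0=\eta\alpha\mu/2$. If $\eta\ge4M/(\alpha L)$, then $z_0\ge\rho$. As $k$ varies, $kz_0$ covers an interval of length at least $7>2\pi$, so we can choose $k$ with $\sin(kz_0)=1$.

At the points $(0,\pm z_0)$, we have $g=(G,0)$, $p=(G,\pm\mu)$, and $P^2=\alpha\mu^2$. Thus

$$q=g-(1-1/\alpha)p,\qquad v=\alpha(p-g)=(0,\pm\alpha\mu).$$

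Started at $(0,z_0)$, GSAM alternates between these two points, and $P=\sqrt\alpha\,r/(2M)$ throughout. ∎

### C.2 Proof of Theorem 6(i)

Put

$$\mathcal E_1=\min\{ar,(ar\sigma^2/b)^{1/3}\},\qquad\mathcal E_2=\min\{ar,(a\sigma m/b)^{1/2}\}.$$

Then $\max\{r,\mathcal E_1,\mathcal E_2\}\le\mathcal E(1/b)\le r+\mathcal E_1+\mathcal E_2$. It suffices to attain each of the three terms up to a universal constant.

**The term $r$.** Use the quadratic of Appendix C.1 with a curvature $L'\in[L/2,L]$ such that $\eta_tL'\ne1$ for all $t$. For all but countably many $x_0\in(0,\rho)$, we get $\mathcal B_T>r/2$. Moreover, $\Delta\le r^2/(2L)$.

**The term $\mathcal E_1$.** We may assume $\mathcal E_1\ge16r$, since otherwise the preceding instance suffices. Take $n=2b$, so that $\frac1{2b}\le\nu\le\frac1b$. Define

$$s=\min\Big\{\sigma\sqrt\nu,\frac{ar}{16}\Big\},\qquad H=\Big(\frac{ars^2}{16}\Big)^{1/3},\qquad G=H+\frac{H(H^2+s^2)}{\alpha s^2}.$$

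Then $s\le H$ and $r\le\mathcal E_1/16\le H\le\mathcal E_1/2$. Also,

$$|G-H|\le\frac{2H^3}{as^2}=\frac r8\le\frac H8.$$

Let $\zeta_1,\dots,\zeta_n$ be the vertices of a regular simplex centered at $0$, each of norm $s/\sqrt\nu\le\sigma$. By symmetry and (4), every batch mean $\zeta_B$ has norm exactly $s$. Set

$$f_i(\xi,z)=\varphi_G(\xi)+(H-G)\int_0^\xi\chi(w/\rho)\,dw+\langle\zeta_i,z\rangle,\qquad x_0=0.$$

The integral term has second derivative at most $(r/8)(4/\rho)=L/2$ in absolute value. The mean $f$ depends only on $\xi$ and is increasing for $\xi\ge0$. Hence (A1) and (A2) hold, and $\Delta=2G^2/L\le2\mathcal E_1^2/L$.

At any point $(0,z)$, we have $g_B=(G,\zeta_B)$. The first coordinate of $y_B$ is $\rho G/\sqrt{G^2+s^2}\ge\rho/2$, so $p_B=(H,\zeta_B)$. The first coordinate of $q_B=\Pi_{p_B}(G-H,0)$ is

$$(G-H)\frac{s^2}{H^2+s^2}=\frac H\alpha.$$

The first coordinate of $v_B$ therefore vanishes **for every batch**. Whatever the learning rates, $\xi_t=0$ and $P(x_t)=H\ge\mathcal E_1/16$ for all $t$.

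**The term $\mathcal E_2$.** If $a<8$, then $\mathcal E_2\le8r$. If $\sigma>ar$, then $(a\sigma m/b)^3\le(ar\sigma^2/b)^2$, so $\mathcal E_2\le\mathcal E_1$. We may therefore assume $a\ge8$ and $0<\sigma\le ar$. In this case, $am\ge\sigma$ and $\mathcal E_2^2=a\sigma m/b$.

Fix a smooth, compactly supported function $\psi$ with $\psi(w)=w$ for $|w|\le1$. Let $M\ge1$ bound the norms of the gradient and Hessian of $(\xi,w)\mapsto\chi(\xi)\psi(w)$. Define

$$\mu=\frac{m\operatorname{sign}\alpha}{8M},\qquad D=\frac\sigma{16M},\qquad G^2=\frac{D(\alpha\mu-D)}b,$$
$$U(\xi,w)=(D-\mu)w+\mu\rho\,\chi(\xi/\rho)\psi(w/\rho).$$

Since $|\mu|\le2D\le\alpha\mu$ and $a\ge8$,

$$bG^2\ge\tfrac12D\alpha\mu\ge\max\{D^2,2\mu^2\}.$$

Consequently,

$$\frac{\mathcal E_2}{16M}\le G\le\mathcal E_2,\qquad(D-\mu)^2\le3bG^2.\tag{10}$$

Take $J=b^2T^2$ and $n=2J$, and let

$$f_{j,\pm}(\xi,z)=\varphi_G(\xi)\pm U(\xi,z_j),\qquad j\in[J],\quad z\in\mathbb R^J,\qquad x_0=0.$$

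Their mean is $\varphi_G(\xi)$. We have $\|\nabla U\|\le3D+M|\mu|\le\sigma$ and $\|\nabla^2U\|\le M|\mu|/\rho\le L/8$. Thus (A1) and (A2) hold, and $\Delta\le2\mathcal E_2^2/L$.

Any two of the first $bT$ samples share an index $j$ with probability at most $1/J$. With probability at least $1/2$, all these indices are therefore distinct. On this event, we show by induction that $\xi_t=0$ and that $z_j=0$ for every index not yet sampled.

Suppose this holds before batch $B$ is used. Let $\iota\in\mathbb R^J$ have entry $\pm1/b$ at each $(j,\pm)\in B$ and zeros elsewhere, so that $\|\iota\|^2=1/b$. Then $g_B=(G,(D-\mu)\iota)$.

By (10), the first coordinate of $y_B$ is at least $\rho/2$. The coordinates of $y_B$ indexed by the batch have absolute value at most $\rho$. Hence $p_B=(G,D\iota)$ and $e_B=(0,-\mu\iota)$. The first coordinate of $q_B$ is

$$-\frac{\langle e_B,p_B\rangle}{\|p_B\|^2}G=\frac{\mu D}{bG^2+D^2}G=\frac G\alpha.$$

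The step thus leaves $\xi$ unchanged and moves only the sampled coordinates. This completes the induction.

On the event above, $P(x_t)=G$ for all $t<T$. Hence $\mathcal B_T\ge G/2\ge\mathcal E_2/(32M)$. ∎

### C.3 Proof of Theorem 6(ii)

Choose $n\ge4b/\delta$. Let $f_i(x)=Lx^2/2+\zeta_ix$ on $\mathbb R$, where $\zeta_i=-3r$ for $i<n$ and $\zeta_n=3(n-1)r$. Then $f(x)=Lx^2/2$ and $\sigma^2=9(n-1)r^2$. Put

$$\lambda=\frac{\delta}{36n},\qquad\eta_1=\frac\lambda L,\qquad\lambda_t=L\eta_t,\qquad X_t=Lx_t.$$

Here $q_B=0$ always, because $d=1$ and $p_B=0$ forces $g_B=0$. The iteration is therefore

$$X_{t+1}=(1-\lambda_t)X_t-\lambda_t\zeta_{S_t}-\lambda_tr\theta_t,\qquad\theta_t=\hat\epsilon(X_t+\zeta_{S_t})/\rho\in[-1,1],$$

where $\zeta_{S_t}$ is the batch mean.

Define $Z_0=0$ and $Z_{t+1}=(1-\lambda_t)Z_t-\lambda_t\zeta_{S_t}$. Since $X_0\in[r,2r]$, induction gives $|X_t-Z_t|\le2r$. Independence of the batches gives

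$$\mathbb EZ_{t+1}^2\le(1-\lambda_t)\mathbb EZ_t^2+\lambda_t\lambda\sigma^2,$$

so $\mathbb EZ_t^2\le\lambda\sigma^2$ for all $t$.

If $n\notin S_t$ and $Z_t<r$, then $X_t+\zeta_{S_t}<0$ and $\theta_t=-1$. By Chebyshev's inequality,

$$\Pr(\theta_t\ne-1)\le\frac bn+\frac{\lambda\sigma^2}{r^2}\le\frac\delta2.$$

Thus $\mathbb E\theta_t\le-(1-\delta)$. Induction in the recursion for $X_t$ gives $\mathbb EX_t\ge(1-\delta)r$ for all $t$.

Each update map is finite-to-one, and there are countably many finite batch histories. Outside a countable set of initial points, no iterate is ever zero. For those initial points,

$$\mathbb EP(x_t)=\mathbb E|X_t|+r\ge(2-\delta)r\qquad\text{for all }t.\qquad∎$$

## Appendix D. Limitations

**Criteria.** The characterization in all five parameters concerns $\mathcal B_T$. For $\mathcal A_T$ at a constant batch size, our bounds are $c\,\mathcal E(1/b)$ and $(2+|\alpha|)L\rho$. They agree in order when $|\alpha|=O(1)$ or $\sigma^2/b\ge(\alpha L\rho)^2$, and the intermediate range is left open.

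**Constants.** For $\alpha>1/2$, the learning rate $\eta_0$ obtained in Theorem 3(ii) can be exponentially small. The explicit rates are those of parts (i) and (iii). We do not claim that the constant $4$ is optimal. Theorem 4 uses the largest per-sample smoothness constant, whereas the thresholds in Theorem 3 use only that of $f_S$.

**Scope.** The instance for $\mathcal E_2$ has sample size and dimension growing with $T$, so Theorem 6(i) rules out better guarantees that are uniform in $n$ and $d$. For the small values of $\alpha$ used in practice, the separation between the schedulers is a constant factor. All results concern worst-case stationarity, and none concerns generalization.
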